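\documentclass[10pt]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\newcommand{\LA}{\mathit{LA}}
\newcommand{\SLA}{\mathit{SLA}}
\begin{document}
\title{Optimal Semi-online Scheduling with Strong Lookahead or a Small Buffer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study deterministic makespan minimization on $m$ identical machines when some future jobs are visible. Dwibedy and Mohanty stated competitive ratios of $\frac43$ for two machines and $\frac{16}{11}$ for three machines with a lookahead of one job. We show that these upper bounds do not hold. For every $m$, a fixed lookahead leaves the optimal online ratio unchanged, so the tight bounds are $\frac32$ and $\frac53$. We then introduce \emph{strong $k$-lookahead}, in which only jobs at least as large as the current one count towards $k$. The best ratio attainable with a fixed $k$ in this model is the constant $r_m<1.466$ known from scheduling with a reordering buffer. To attain it, $k\ge m-1$ is necessary and $k=\lceil(3-r_m)m\rceil<1.535m+1.5$ is sufficient. For three machines we obtain the tight ratio $\frac{15}{11}$ and prove that it is attainable exactly when $k\ge3$. Our algorithms also run with a buffer of size $k$. This reduces the buffer known to suffice for the optimal ratio from about $2.068m$ to about $1.535m$, and from $6$ to $3$ on three machines.
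\end{abstract}
\keywords{Identical Machines, Lookahead, Makespan, Reordering Buffer, Semi-online Scheduling.}

\section{Introduction}
In the $m$-machine scheduling problem, jobs are distributed over $m$ identical machines so that the largest load, the \emph{makespan}, is as small as possible. We ask what an algorithm has to see of the future in order to do better than an online algorithm.

\noindent\textbf{Online and Semi-online Scheduling.} An online algorithm receives a list of jobs and fixes the machine of each job before it sees the next. A semi-online algorithm has some further help. With \emph{$k$-lookahead} it sees the sizes of the next $k$ jobs. With a \emph{buffer of size $k$} it may keep $k$ jobs unassigned while it waits for the next one.

\noindent\textbf{Competitive Analysis.} An algorithm $ALG$ is $c$-competitive if, for some constant $b$, its makespan satisfies $C_{ALG}(\sigma)\le c\cdot C_{OPT}(\sigma)+b$ on every list $\sigma$. Its \emph{competitive ratio (CR)} is the infimum of such $c$. All algorithms in this paper are deterministic, and the ones we design have $b=0$.

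\noindent\textbf{Related Work.} Graham's list scheduling is $(2-\frac1m)$-competitive \cite{Graham}, which is optimal for $m=2,3$ \cite{Faigle}. Recent online lower bounds are $1.73246$ for $m=4$ \cite{Janke} and $1.887111$ for general $m$ \cite{Xiao}.

On two machines, a buffer of size $1$ gives the tight ratio $\frac43$ \cite{Kellerer,Zhang}. Englert, \"Ozmen and Westermann \cite{Englert} determined the best ratio $r_m$ attainable with a buffer of fixed size. It satisfies $r_2=\frac43$, $r_3=\frac{15}{11}$ and $r_m\to1.4659\ldots$ Their algorithm uses a buffer of about $(1+2/r_m)m$ jobs, and they showed that about $m/2$ are needed to beat $\frac32$. Sun and Fan \cite{Sun} attained $r_m$ with a buffer of about $2.068m$ jobs. Lan et al.\ \cite{Lan} attained $\frac{15}{11}$ on three machines with a buffer of size $6$. These are the best bounds on the buffer size that we know of. Albers and Hellwig \cite{AH} obtained the same ratio $r_m$ with $O(m)$ job migrations.

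\noindent\textbf{Semi-online Scheduling with Lookahead.} Zheng et al.\ \cite{Zheng} considered a lookahead that is available only at the start of the list. Dwibedy and Mohanty \cite{DM} studied $k$-lookahead at every step. They stated a tight bound of $\frac43$ for two machines, and bounds of $\frac{15}{11}$ and $\frac{16}{11}$ for three machines with $k=1$. They asked whether the latter gap can be narrowed, how much lookahead a tight bound requires, and what happens for $m>3$.

\noindent\textbf{Research Motivation.} It is observed in \cite{DM} that jobs of size zero would destroy the benefit of lookahead. Jobs of small positive size turn out to do the same. A similar effect is familiar from paging, where repeated requests can fill the window. Albers \cite{Albers} overcame it with a \emph{strong} lookahead that counts only distinct pages. We borrow this idea and its name, and count only jobs that are no smaller than the current one.

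\noindent\textbf{Our Contribution.} We address the questions of \cite{DM} in the original model and in the strong model.
\begin{itemize}
\item For all $m$ and $k$, the optimal CR with ordinary $k$-lookahead equals the optimal online CR (Theorem~\ref{thm:pad}). This raises the lower bounds $\frac43$ and $\frac{15}{11}$ of \cite{DM} to the tight values $\frac32$ and $\frac53$, and refutes the upper bounds stated there. Any smaller ratio thus requires a different model or restricted inputs.
\item With strong $k$-lookahead the CR is at least $r_m$. It is bounded away from $r_m$ if $k\le m-2$ (Theorem~\ref{thm:lb}). The ratio $r_m$ is attained for every $m$ with $k=\lceil(3-r_m)m\rceil$ (Theorem~\ref{thm:ub}). The same statements hold for a buffer of size $k$.
\item On three machines, strong $k$-lookahead gives the ratio $\frac{15}{11}$ if and only if $k\ge3$ (Theorems~\ref{thm:lb3} and~\ref{thm:ub3}). A buffer of size $3$ also suffices.
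\end{itemize}
On nondecreasing lists the two kinds of lookahead coincide, and our lower bounds for strong lookahead use only such lists. For these lists, Theorems~\ref{thm:lb}--\ref{thm:ub3} therefore hold in the model of \cite{DM} as well.

From \cite{Englert} we take the machine weights, the policy of holding back the largest jobs, and the argument for the lower bound $r_m$. Placing large jobs greedily and pairing them at the end also appears in \cite{AH}. Our general algorithm adds a common offset to the weighted load bounds and places a job greedily whenever the \emph{sorted} loads allow it. This lets it cope with large jobs that have to be assigned before the end of the list is known.

\section{Preliminaries}
\subsection{$m$-machine Scheduling Problem ($P_m\,|\,|\,C_{max}$)}
The machines are $M_0,\dots,M_{m-1}$, where $m\ge2$. The input is a list $\sigma=\langle J_1,\dots,J_n\rangle$ of jobs with sizes $p_i>0$. We often name a job by its size. The load $l_j$ is the total size assigned to $M_j$. Loads are \emph{sorted} if the machines are renumbered so that $l_0\ge\dots\ge l_{m-1}$.

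Let $r=r_m>1$ be the unique number for which the weights
\[
w_0=\frac rm,\qquad w_j=\min\Big\{\frac rm,\frac{r-1}{j}\Big\}\quad(1\le j\le m-1)
\]
sum to $1$. We write
\[
\alpha=r-1,\qquad \beta=1-\alpha,\qquad \theta=\frac{\alpha m}{m-1}.
\]
We use the following facts from \cite{Englert} and \cite[Section 2]{AH}. The numbers $r_m$ are rational and nondecreasing in $m$. The values $r_2,\dots,r_5$ are $\frac43,\frac{15}{11},\frac{11}8,\frac{125}{89}$. The limit is $1+\alpha^*$, where $\alpha^*=0.46594\ldots$ solves $G(\alpha^*)=1$ for $G(x)=x(1+\ln(1+1/x))$. In particular, $\frac13\le\alpha<0.466$ for all $m$, $\theta\ge\frac12$ for $m\le4$, and $\alpha>0.4$ for $m\ge5$.

\begin{lemma}\label{lem:theta}
For every $m\ge2$ we have $\theta\ge\alpha^*>0.4659$.
\end{lemma}
\begin{proof}
We may assume $m\ge4$. Let $x_0=\alpha m/r$. Define $f(x)=r/m$ for $x\le x_0$ and $f(x)=\alpha/x$ for $x\ge x_0$. Then $w_j=f(j)$ and $\int_0^mf=G(\alpha)$.

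Put $s=\alpha/x_0^2=r^2/(\alpha m^2)\le16/(3m^2)$ and $g(x)=s\max\{x_0-x,0\}$. The function $f+g$ is convex, so its value at $j$ is at most its integral over $[j-\frac12,j+\frac12]$. The integral of $g$ over this interval equals $g(j)$ for all but at most one $j$, and for that $j$ it is at most $g(j)+s/8$. Hence
\[
1\le\int_{-1/2}^{m-1/2}f+\frac s8\le G(\alpha)+\frac r{2m}-\frac\alpha{2m}+\frac2{3m^2}\le G(\alpha)+\frac2{3m}.
\]
The function $G$ is concave and $G'(\alpha^*)>1.46$, so $G(\alpha)\le1-1.46(\alpha^*-\alpha)$. Thus $\alpha^*-\alpha<0.46/m<\alpha^*/m$, which gives the claim. \qed
\end{proof}

\begin{lemma}\label{lem:key}
Let $Z=C_{OPT}(\sigma)$.
\begin{enumerate}
\item[(a)] In any partial schedule, adding a job $y\le\theta Z$ to a least loaded machine gives that machine a load of at most $rZ$.
\item[(b)] If $0\le a\le b\le Z$ and $u+ja+(m-j)b\le mZ$, then $w_ju+\alpha a+b\le rZ$.
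\end{enumerate}
\end{lemma}
\begin{proof}
(a) The new load is at most $(mZ-y)/m+y\le rZ$.

(b) The expression $w_j(mZ-ja-(m-j)b)+\alpha a+b$ is affine in $(a,b)$. At the vertices $(0,0)$, $(0,Z)$, $(Z,Z)$ of the admissible triangle, it equals $mw_jZ$, $(jw_j+1)Z$, $rZ$ respectively. None of these exceeds $rZ$. \qed
\end{proof}

\subsection{Our Proposed Model with Strong $k$-lookahead}
We compare three models. In each of them, $k$ does not depend on the list.
\begin{itemize}
\item \emph{Ordinary lookahead $\LA_k$} \cite{DM}. Jobs are assigned irrevocably in list order. When $J_i$ is assigned, the next $k$ jobs are visible.
\item \emph{Strong lookahead $\SLA_k$.} Jobs are assigned irrevocably in list order. When $J_i$ is assigned, the list is visible up to and including the $k$-th later job of size at least $p_i$.
\item \emph{Buffer $B_k$.} Whenever $k+1$ of the jobs read are unassigned, the algorithm must assign one of them. The last $k$ are assigned after the list ends. Assigning a job earlier than required brings no advantage.
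\end{itemize}
In both lookahead models, if fewer than $k$ later jobs qualify, the algorithm sees the entire list. Only in this case does it learn where the list ends. Note that a strong window can contain arbitrarily many small jobs.

\noindent\textbf{Illustration of the model.} Take $m=2$ and $\sigma=\langle10,1,10,1,20\rangle$. Under $\LA_1$, each job of size $10$ is assigned with only a job of size $1$ ahead in view. Under $\SLA_1$, the second job of size $10$ is assigned with the last job in view. The algorithm can then put the two jobs of size $10$ together.

Rank the jobs by size, breaking ties in favor of the later job. A \emph{$k$-deferring algorithm} is an algorithm for $B_k$ that always \emph{holds} the $k$ highest ranked jobs read so far. The job that drops out of this set is \emph{released} and assigned at once.

\begin{lemma}\label{lem:sim}
The schedule of a $k$-deferring algorithm can be produced under $\SLA_k$.
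\end{lemma}
\begin{proof}
To assign $J_i$, run the deferring algorithm on the visible prefix of the list. If this prefix contains $k$ later jobs of size at least $p_i$, they all outrank $J_i$, so the run releases $J_i$ and fixes its machine. Otherwise the entire list is known and the run can be completed. In both cases $J_i$ gets the machine that it gets in the run on the entire list. \qed
\end{proof}

\section{Our Competitive Analysis Results with Ordinary $k$-Lookahead ($P_m\,|\,\LA_k\,|\,C_{max}$)}
\begin{theorem}\label{thm:pad}
For all $m\ge2$ and $k\ge1$, there is a $c$-competitive algorithm under $\LA_k$ if and only if there is a $c$-competitive online algorithm. In particular, the optimal CR under $\LA_k$ is $\frac32$ for $m=2$ and $\frac53$ for $m=3$.
\end{theorem}
\begin{proof}
Lookahead can be ignored, which gives one direction. Conversely, let $ALG$ be $c$-competitive under $\LA_k$ with additive constant $b$. Form $\sigma'$ from $\sigma$ by inserting $k$ fillers of size $2^{-i}/k$ after each $J_i$. Then $C_{OPT}(\sigma')\le C_{OPT}(\sigma)+1$.

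An online algorithm for $\sigma$ can simulate $ALG$ on $\sigma'$. On receiving $J_i$, it knows $\sigma'$ up to the last filler after $J_i$. It can therefore advance the simulation through $J_i$ and copy the assignment of $J_i$. Its makespan is at most $C_{ALG}(\sigma')\le c\cdot C_{OPT}(\sigma)+b+c$. The values for $m=2,3$ follow from \cite{Graham,Faigle}. \qed
\end{proof}

\noindent\textbf{Remark 1.} Theorem~\ref{thm:pad} contradicts Theorems 3 and 5 of \cite{DM}. For a direct check, run the algorithm 2-$\LA_1$ of \cite{DM} on $\langle10,1,10,1,20\rangle$. It puts the first and last jobs on the same machine. Its makespan is $30$, the optimum is $21$, and $\frac{30}{21}>\frac43$.

\section{Our Competitive Analysis Results on $m$ Identical Machines with Strong Lookahead ($P_m\,|\,\SLA_k\,|\,C_{max}$)}
\subsection{Lower Bound Result}
Each lower bound below refutes a ratio $\rho$ on a finite family of lists. Scaling the family up makes any additive constant negligible, so we may ignore that constant.

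Call a nondecreasing list $\sigma$ \emph{divisible} if, for every $j\le m$, it can be partitioned into $j$ parts of equal total size. Suppose that it has $n>k$ jobs of total size $T$. For $1\le j\le m$, let $\sigma_j$ be $\sigma$ followed by $m-j$ jobs of size $T/j$. This list is nondecreasing and has optimum $T/j$. Under $\SLA_k$ or $B_k$, an algorithm makes the same first $n-k$ assignments on $\sigma$ and on all its nondecreasing extensions. We call the resulting partial schedule the \emph{checkpoint} of $\sigma$.

\begin{lemma}[cf.\ \cite{Englert}]\label{lem:check}
Let $\sigma$ be divisible. If an algorithm has ratio at most $\rho<2$ on $\sigma_1,\dots,\sigma_m$, then the sorted loads at the checkpoint satisfy $l_0\le\rho T/m$ and $l_j\le(\rho-1)T/j$ for $1\le j<m$.
\end{lemma}
\begin{proof}
The list $\sigma_m=\sigma$ gives the first bound. On $\sigma_j$, the $m-j$ added jobs go to distinct machines because $\rho<2$. One of them therefore goes to one of $M_0,\dots,M_j$, and so $l_j+T/j\le\rho T/j$. \qed
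\end{proof}

\begin{theorem}\label{thm:lb}
Under $\SLA_k$ or $B_k$, every algorithm has CR at least $r_m$. If $k\le m-2$, its CR is at least $r_m+\eta$ for some $\eta>0$ that depends only on $m$.
\end{theorem}
\begin{proof}
Choose a positive integer $N$ such that all $w_jN$ are integers. Then $N\ge m$ and $w_j\ge1/N$. Let $K$ be a large multiple of $m!$, and let $\sigma$ consist of $NK$ jobs of size $1/K$. This list is divisible, and its checkpoint has total load $N-k/K$.

If $\rho<r$, Lemma~\ref{lem:check} gives $l_j\le(\rho/r)w_jN$ for all $j$. Hence $N-k/K\le(\rho/r)N$, which is false for large $K$. This proves the first statement.

Now let $\eta=1/(2(m+2)N^2)$ and $\rho=r+\eta$, and take $K$ with $k/K<1/(2N)$. At the checkpoint of $\sigma$ we have $l_j\le(w_j+\eta)N$ for all $j$. Subtracting the other loads from the total gives
\[
l_j\ge w_jN-\xi,\qquad\text{where }\xi=m\eta N+k/K.
\]
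Let $\sigma'$ be $\sigma$ followed by $N-1$ jobs of size $1$. It is divisible: spread the unit jobs evenly over $j$ parts, which uses at most $\lceil(N-1)/j\rceil\le(2N-1)/j$ in each, and fill up with small jobs.

At the checkpoint of $\sigma'$, at least $N-1-k$ unit jobs are assigned. Give the machine that had index $j$ at the first checkpoint an integer \emph{score}, namely $w_jN$ plus its number of unit jobs. The scores sum to at least $2N-1-k$, and each exceeds the load of its machine by at most $\xi$. Sort the scores as $z_0\ge\dots\ge z_{m-1}$. Lemma~\ref{lem:check}, applied to $\sigma'$, yields
\[
z_j\le(w_j+\eta)(2N-1)+\xi<2w_jN,
\]
because $2N\eta+\xi<1/N\le w_j$. By integrality, $z_j\le2w_jN-1$. Summing gives $2N-1-k\le2N-m$, that is, $k\ge m-1$. \qed
\end{proof}

\noindent\textbf{Research Question:} \emph{How close to $m-1$ can $k$ be if the ratio $r_m$ is to be attained?}

\subsection{An Optimal Semi-online Algorithm: $m$-$\SLA$}
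Let $e=\lceil\beta m\rceil$ and $k=m+e=\lceil(3-r)m\rceil$. By Lemma~\ref{lem:theta}, $k<1.535m+1.5$. We describe $m$-$\SLA$ as a $k$-deferring algorithm in Algorithm~\ref{alg:m}. Its last step can be done by enumeration, with a number of operations that depends only on $m$.

\begin{algorithm}
\caption{$m$-$\SLA$}\label{alg:m}
\begin{algorithmic}
\FOR{each released job $p$}
\STATE Let $S$ be the total size and $P$ the largest size of the released jobs, including $p$.
\STATE Set $V=S+\beta mP$ and $c_j=w_jV+\alpha P$ for $0\le j<m$. Sort the loads.
\IF{adding $p$ to $M_{m-1}$ and sorting again would give $l_j\le c_j$ for all $j$}
\STATE Assign $p$ to $M_{m-1}$ (a \emph{greedy step}).
\ELSE
\STATE Assign $p$ to an $M_j$ with $l_j+p\le c_j$ (a \emph{profile step}).
\ENDIF
\ENDFOR
\STATE At the end of the list, assign the held jobs so as to minimize the makespan.
\end{algorithmic}
\end{algorithm}

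\begin{lemma}\label{lem:inv}
A profile step is always possible. After each release, the sorted loads satisfy $l_j\le c_j$ for all $j$.
\end{lemma}
\begin{proof}
Before $p$ is assigned, $\sum_j(l_j+p)=S+(m-1)p\le S+mP=\sum_jc_j$. This proves the first claim. The second follows by induction. Indeed, each $c_j$ is nondecreasing in time, and sorting the loads preserves the inequalities because $c_0\ge\dots\ge c_{m-1}$. \qed
\end{proof}

\subsection{Upper Bound Result}
\begin{theorem}\label{thm:ub}
Let $m\ge2$ and $k=\lceil(3-r_m)m\rceil$. Algorithm $m$-$\SLA$ runs under both $\SLA_k$ and $B_k$, and its makespan is at most $r_m\cdot C_{OPT}(\sigma)$ for all $\sigma$.
\end{theorem}
The statement about the models follows from Lemma~\ref{lem:sim}. We prove the bound through Lemmas~\ref{lem:first}--\ref{lem:pair}.

Scale the sizes so that $C_{OPT}(\sigma)=1$. If $n\le k$ the schedule is optimal, so assume $n>k$. From now on, $S$, $P$, $V$, $c_j$ and the sorted loads $l_j$ denote the values after the last release. The held jobs are $q_1\ge\dots\ge q_k\ge P$. It suffices to exhibit a \emph{good completion}, that is, an assignment of the held jobs with makespan at most $r$.

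\begin{lemma}\label{lem:first}
For $1\le i\le m$ we have $l_{m-i}+q_i\le r$.
\end{lemma}
\begin{proof}
Let $j=m-i$. Then $V+jP+iq_i\le S+(k-i)P+iq_i\le m$. Lemma~\ref{lem:key}(b), with $u=V$, $a=P$ and $b=q_i$, gives $c_j+q_i\le r$. \qed
\end{proof}

Consider the LPT completion, which puts $q_1,q_2,\dots$ in turn on a least loaded machine. When a job $q_i$ with $i\le m$ is placed, one of $M_{m-i},\dots,M_{m-1}$ has not yet received a held job. By Lemma~\ref{lem:first}, all loads therefore stay at most $r$ during the first $m$ placements.

If LPT is good, we are done. \emph{For the rest of this subsection, assume that it is not.} Let $q=q_i$ be the first job that LPT finishes after time $r$. Then $i>m$, so two of $q_1,\dots,q_i$ share a machine in an optimal schedule, and $q\le\frac12$.

Just before $q$ is placed, every load is greater than $r-q$. Call the difference the \emph{excess} of the machine, and put $d=q-\theta$. As the total size of all jobs is at most $m$,
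\begin{equation}\label{eq:budget}
0<(\text{sum of the excesses})+\sum_{t>i}q_t\le m-q-m(r-q)=(m-1)d.
\end{equation}
Thus $\theta<q\le\frac12$. The facts in Section 2.1 and Lemma~\ref{lem:theta} now give
\begin{equation}\label{eq:range}
m\ge5,\qquad0.4<\alpha<0.466,\qquad\theta>0.4659,\qquad0<d<0.0341.
\end{equation}
Let $H$ be the set of held jobs larger than $\theta$. Then $|H|\ge i>m$. By Lemma~\ref{lem:key}(a), it is enough to assign $H$ within makespan $r$, since the other held jobs can then be added greedily.

\begin{lemma}\label{lem:small}
If $P\le\frac17$, there is a good completion.
\end{lemma}
\begin{proof}
An optimal schedule partitions $H$ into $m$ groups of total size at most $1$ each. Since $|H|>m$, we can move jobs into empty groups until none is empty. Let the group sizes be $\theta<b_0\le\dots\le b_{m-1}\le1$, and assign group $j$ to $M_j$.

We have $S+j\theta+(m-j)b_j\le m$, so $w_jS+\alpha\theta+b_j\le r$ by Lemma~\ref{lem:key}(b). Moreover, $r\beta+\alpha=1+\alpha-\alpha^2\le\frac54$, and hence
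\[
l_j\le c_j\le w_jS+(r\beta+\alpha)P\le w_jS+\tfrac5{28}<w_jS+\alpha\theta.
\]
Therefore $l_j+b_j\le r$. \qed
\end{proof}

For larger $P$, we first use \eqref{eq:budget} to show that many machines are nearly empty. Put $\mu=\alpha-0.397$, and note that $\mu>r-3\theta$.

\begin{lemma}\label{lem:light}
If $P>\frac17$, then $l_{m-1}\le\mu$, and at most $\alpha m+\frac{m+3}4$ of the loads $l_j$ exceed $\alpha-0.36$.
\end{lemma}
\begin{proof}
Consider LPT just before it places $q$. No machine has four held jobs, since $4q>r$. Let $D_2$ and $D_3$ count the machines with exactly two and exactly three held jobs. Then $i-1\le m+D_2+2D_3$, so
\[
D_2+2D_3+(k-i)\ge e-1.
\]
By \eqref{eq:range}, the terms in \eqref{eq:budget} satisfy the following bounds.
\begin{itemize}
\item Each of the $k-i$ later jobs has size at least $P>4d$.
\item A machine with three held jobs has excess at least $4q-r>8d$.
\item A machine $M_j$ with two held jobs has excess at least $l_j+3q-r>l_j-\mu+3d$.
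\end{itemize}
If all $l_j$ exceeded $\mu$, then \eqref{eq:budget} would give $3d(e-1)\le(m-1)d$. This is false, because $e>0.534m$ and $m\ge5$.

Next, let $g$ be the number of loads $l_j\le\alpha-0.36$. Every other load satisfies $l_j-\mu>0.037>d$. So at least $D_2-g$ of the machines with two held jobs have excess above $4d$, and $4d(e-1-g)\le(m-1)d$. It follows that $m-g\le m-e+\frac{m+3}4\le\alpha m+\frac{m+3}4$. \qed
\end{proof}

The next lemma is where the preference for greedy steps is used.

\begin{lemma}\label{lem:profile}
If $P>\frac17$, then every profile step left the receiving machine with load at most $\alpha$.
\end{lemma}
\begin{proof}
Fix a profile step for a job $p$, and write $S',P',V',c'_j$ for the values at that step. It suffices to prove $c'_0\le\alpha$.

The greedy placement was rejected. So, for some $h$, it would have made at least $h+1$ loads exceed $c:=c'_h$. By Lemma~\ref{lem:inv}, at most $h$ loads exceeded $c$ before the step. Hence exactly $h$ did, and the least load was greater than $c-p\ge c-P'$. Loads only grow, so Lemma~\ref{lem:light} gives
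\begin{equation}\label{eq:c}
c<\mu+P'.
\end{equation}
Summing the loads of the rejected placement gives $S'>mc-(m-h-1)P'$, that is,
\[
V'>mc+(h+1-\alpha m)P'.
\]
If $w_h=r/m$, then $mc=rV'+\alpha mP'$, and we obtain $V'>rV'$, which is impossible. Thus $w_h=\alpha/h<r/m$, and in particular $2h>\alpha m$. Substituting the bound on $V'$ into $hc=\alpha V'+\alpha hP'$ yields
\begin{equation}\label{eq:h}
(h-\alpha m)\,c>\alpha(2h+1-\alpha m)P'>0.
\end{equation}
Also, $\alpha V'=h(c-\alpha P')\le m(c-\alpha P')$, so
\begin{equation}\label{eq:top}
\alpha c'_0=\frac rm\,\alpha V'+\alpha^2P'\le rc-\alpha P'.
\end{equation}

\noindent\textbf{Case 1:} $c\le\alpha-0.36$. By \eqref{eq:top}, $\alpha c'_0\le rc\le\alpha^2+0.64\alpha-0.36<\alpha^2$.

\noindent\textbf{Case 2:} $c>\alpha-0.36$. Then $h$ loads exceeded $\alpha-0.36$, so Lemma~\ref{lem:light} gives $h-\alpha m\le\frac{m+3}4$. By \eqref{eq:h} and \eqref{eq:range},
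\[
c>\alpha P'\Big(2+\frac{\alpha m+1}{h-\alpha m}\Big)\ge\alpha P'\Big(2+\frac{1.6m+4}{m+3}\Big)\ge3.5\,\alpha P'.
\]
Together with \eqref{eq:c} and $\alpha<0.466$, this gives $P'<(\alpha-0.397)/(3.5\alpha-1)<0.11$. Now \eqref{eq:top} and \eqref{eq:c} imply
\[
\alpha c'_0<r\mu+P'<\alpha^2+0.603\alpha-0.287<\alpha^2.
\]
In both cases $c'_0<\alpha$. \qed
\end{proof}

\begin{lemma}\label{lem:pair}
If $P>\frac17$, there is a good completion.
\end{lemma}
\begin{proof}
On each machine with $l_j>\alpha$, \emph{mark} the released job that was assigned to it last. By Lemma~\ref{lem:profile}, a marked job was placed by a greedy step. By Lemma~\ref{lem:light}, the load beneath it is therefore at most $\mu$. Its size thus exceeds $\alpha-\mu>\frac13$.

An optimal schedule partitions the marked jobs and the jobs of $H$ into $m$ groups of total size at most $1$ each. All these jobs exceed $\frac13$, so a group has at most two of them.

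Suppose that some group consists of two marked jobs. Since $|H|>m$, another group consists of two jobs of $H$. Exchange one job between these groups. No marked job is larger than a job of $H$, so both new groups have total size at most $1$. After repeating this, no group contains two marked jobs.

Assign each group with a marked job to the machine on which that job already lies. The load of this machine becomes at most $\mu+1<r$. Assign the other groups bijectively to the other machines. Their loads become at most $\alpha+1=r$. \qed
\end{proof}

Lemmas~\ref{lem:small} and~\ref{lem:pair} complete the proof of Theorem~\ref{thm:ub}.

\medskip
\noindent\textbf{Remark 2.} For $m=2$, already $k=1$ suffices, by the threshold rule used in \cite{Kellerer,Zhang,DM}. Let $q$ be the held job and $T$ the total size read. Put the released job $p$ on $M_0$ if $l_0+p\le\frac23T$, and on $M_1$ otherwise. Put the last held job $y$ on $M_1$.

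With $Z=C_{OPT}(\sigma)$, the load of $M_0$ is at most $\frac43Z$. If no released job goes to $M_1$, its load is $y\le Z$. Otherwise, at the last release to $M_1$ we have $l_1+p\le l_1+q<T/3$. If $y$ is this job $q$, the final load of $M_1$ is below $\frac23T\le\frac43Z$. If not, then $T+y\le2Z$, and the load is below $T/3+y\le\frac43Z$. By Lemma~\ref{lem:sim}, the two-machine bound stated in \cite{DM} is thus valid under $\SLA_1$.

\section{Our Competitive Analysis Results on $3$ Identical Machines with Strong Lookahead ($P_3\,|\,\SLA_k\,|\,C_{max}$)}
Here $r=\frac{15}{11}$, $\theta=\frac6{11}$ and $(w_0,w_1,w_2)=(\frac5{11},\frac4{11},\frac2{11})$. By Theorems~\ref{thm:lb} and~\ref{thm:ub}, the least $k$ that attains $r$ lies between $2$ and $5$. We show that it is $3$.

\subsection{Lower Bound Result}
\begin{theorem}\label{thm:lb3}
For $k\le2$, every algorithm for $P_3\,|\,\SLA_k\,|\,C_{max}$ has CR at least $\frac{11}8>\frac{15}{11}$.
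\end{theorem}
\begin{proof}
It suffices to treat $k=2$. Suppose that the ratio is at most $\rho<\frac{11}8$. Let $\sigma$ consist of $3K$ jobs of size $1/K$, where $K$ is large and even. By Lemma~\ref{lem:check}, the checkpoint has $l_0\le\rho$ and $l_1\le3(\rho-1)$. Every machine therefore has load at least $\lambda=6-4\rho-2/K$.

Extend $\sigma$ by either $\langle4,4,8,8\rangle$ or $\langle4,4,8,8,8\rangle$. The optima are $9$ and $12$. The algorithm assigns the jobs of size $4$ identically on the two lists.

\noindent\textbf{Case 1:} They go to different machines. On the first list, a job of size $8$ shares a machine with another job of size at least $4$. Hence $12+\lambda\le9\rho$, that is, $\rho\ge(18-2/K)/13$.

\noindent\textbf{Case 2:} They go to the same machine. On the second list, some machine receives at least $16$ from the added jobs. Hence $16+\lambda\le12\rho$, that is, $\rho\ge(22-2/K)/16$.

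For large $K$, both cases contradict $\rho<\frac{11}8$. \qed
\end{proof}

\subsection{An Optimal Semi-online Algorithm with Strong $3$-lookahead: $3$-$\SLA_3$}
Algorithm~\ref{alg:3} is $3$-deferring and does not sort the loads. When $p$ is released, let $q_1\ge q_2\ge q_3\ge p$ be the held jobs in rank order. Let $T$ be the total size read, and set
\[
S=T-q_1-q_2-q_3,\qquad L=\max\{T/3,\ q_1,\ q_3+p\}.
\]
Two of the jobs $q_1,q_2,q_3,p$ share a machine in any schedule, so $L\le C_{OPT}(\sigma)$. \emph{During this release, we measure all sizes in the unit that makes $L=11$.} Then
\begin{equation}\label{eq:unit}
T\le33,\qquad q_1\le11,\qquad q_3+p\le11,\qquad p\le5.5.
\end{equation}

\begin{algorithm}
\caption{$3$-$\SLA_3$}\label{alg:3}
\begin{algorithmic}
\FOR{each released job $p$}
\IF{$q_2\le6$}
\STATE Set $c_j=w_j(S+2p)$ for $j=0,1,2$.
\ELSE
\STATE Set $c_2=\min\{\frac{2T}{11},15-q_1\}$, \ $c_1=\min\{\frac{5T-6q_1}{11},15-q_2\}$, \ $c_0=\frac{5T-6q_2}{11}$.
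\STATE If $q_3>6$, replace $c_0$ by $\min\{c_0,15-q_3\}$.
\ENDIF
\IF{some $j$ satisfies $l_j+p\le c_j$}
\STATE Assign $p$ to such an $M_j$.
\ELSE
\STATE Exchange the names of $M_1$ and $M_2$, and assign $p$ to the new $M_1$.
\ENDIF
\ENDFOR
\STATE At the end of the list, assign the held jobs so as to minimize the makespan.
\end{algorithmic}
\end{algorithm}

\subsection{Upper Bound Result}
\begin{theorem}\label{thm:ub3}
Algorithm $3$-$\SLA_3$ runs under both $\SLA_3$ and $B_3$, and its makespan is at most $\frac{15}{11}\cdot C_{OPT}(\sigma)$ for all $\sigma$.
\end{theorem}
We prove the theorem through Lemmas~\ref{lem:allow} and~\ref{lem:swap}. We may assume $n>3$. Let $Z=C_{OPT}(\sigma)$, and let $y_1\ge y_2\ge y_3$ be the jobs held at the end, in rank order. For $i=1,2,3$, define the \emph{allowance} of $M_{3-i}$ by
\[
A_{3-i}=\begin{cases}rZ-y_i&\text{if }y_i>\theta Z,\\ rZ&\text{otherwise.}\end{cases}
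\]

\begin{lemma}\label{lem:allow}
At every release, $c_j\le A_j$ for $j=0,1,2$.
\end{lemma}
\begin{proof}
In the unit of this release, $Z\ge11$. Let $i=3-j$. We always have $c_j\le5T/11\le rZ$, so we may assume $y_i>\theta Z\ge6$. Let $u$ be the total size of the jobs read so far that are not among $y_1,\dots,y_i$. Then $u+iy_i\le3Z$, and Lemma~\ref{lem:key}(b) with $a=0$ gives $A_j\ge w_ju$.

If $q_2\le6$, then $q_1$ is the only job read that can be among $y_1,\dots,y_i$. Hence $u\ge T-q_1\ge S+2p$, as required.

Now let $q_2>6$. Suppose that exactly $\nu$ of $y_1,\dots,y_i$ are still unread. The others are $q_1,\dots,q_{i-\nu}$.

\noindent\textbf{Case 1:} $\nu=0$. Then $q_i=y_i>6$ and $A_j\ge15-q_i\ge c_j$.

\noindent\textbf{Case 2:} $\nu=i$. Then $u=T$ and $A_j\ge w_jT\ge c_j$. For $j=1$, the last inequality uses $T\le33<6q_1$.

\noindent\textbf{Case 3:} $0<\nu<i$. Then $3Z\ge T+\nu y_i$ and $y_i\le q_{i-\nu}$, so
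\[
A_j\ge\frac5{11}(T+\nu y_i)-y_i\ge\frac{5T-(11-5\nu)q_{i-\nu}}{11}.
\]
For $\nu=1$, this is $(5T-6q_{i-1})/11\ge c_j$. For $\nu=2$ we have $i=3$, and it is $(5T-q_1)/11\ge c_0$, because $q_1\le11<6q_2$. \qed
\end{proof}

\begin{lemma}\label{lem:swap}
If $l_j+p>c_j$ for all $j$ at a release, then $l_2+p\le c_1$ and $l_1\le c_2$.
\end{lemma}
\begin{proof}
Put $\Gamma=c_0+c_1+c_2-S$. Since $\sum_j(l_j+p)=S+2p$, the hypothesis gives $\Gamma<2p$. If $q_2\le6$ then $\Gamma=2p$, so we must have $q_1\ge q_2>6$. We evaluate $\Gamma$ for each choice of terms in the minima, and bound it using \eqref{eq:unit}.

\noindent\textbf{Case 1:} $c_0=(5T-6q_2)/11$.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|c|l}
c_2&c_1&\ \Gamma-q_3\\\hline
2T/11&\ (5T-6q_1)/11\ &\ (T+5q_1+5q_2)/11>72/11\\
15-q_1&(5T-6q_1)/11&\ 15-(T+6q_1-5q_2)/11>96/11\\
2T/11&15-q_2&\ 15+q_1-(4T+6q_2)/11>63/11\\
15-q_1&15-q_2&\ 30-6(T+q_2)/11\ge6
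\end{array}
\]
In every row $\Gamma>q_3+5.5\ge2p$, which is a contradiction.

\noindent\textbf{Case 2:} $q_3>6$ and $c_0=15-q_3$. Here $p<5$, so $\Gamma<10$.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|c|l}
c_2&c_1&\ \Gamma\\\hline
2T/11&\ (5T-6q_1)/11\ &\ 15+q_2-(4T-5q_1)/11>129/11\\
15-q_1&(5T-6q_1)/11&\ 30+q_2-6(T+q_1)/11>12\\
2T/11&15-q_2&\ 30+q_1-9T/11\\
15-q_1&15-q_2&\ 45-T\ge12
\end{array}
\]
Only the third row is possible. In that row, $l_0+p>15-q_3$ and $l_1+p>15-q_2$. Therefore
\begin{align*}
l_2+p&<S+2p-30+q_2+q_3=T-30-q_1+2p<13-q_1<c_1,\\
l_1&\le S-(l_0+p)<T-15-q_1-q_2<T-27\le2T/11=c_2.
\end{align*}
These are the two required inequalities. \qed
\end{proof}

\noindent\textit{Proof of Theorem~\ref{thm:ub3}.} By Lemma~\ref{lem:swap}, whenever a release changes the value of $l_j$, the new value is at most $c_j$. Lemma~\ref{lem:allow} then shows that $l_j\le A_j$ after every release. At the end, put each $y_i>\theta Z$ on $M_{3-i}$. All loads stay at most $rZ$. The remaining held jobs can be added greedily by Lemma~\ref{lem:key}(a). The algorithm's completion is at least as good as this one, and Lemma~\ref{lem:sim} transfers the result to $\SLA_3$. \qed

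\section{Concluding Remarks}
On unrestricted lists, seeing a fixed number of future jobs does not improve the competitive ratio. If only jobs at least as large as the current one are counted, the best ratio becomes $r_m$. The least strong lookahead that attains it lies between $m-1$ and $\lceil(3-r_m)m\rceil$, and so does the least buffer size. The least strong lookahead is exactly $1$ for two machines and exactly $3$ for three machines.

\medskip
\noindent\textbf{Research Challenges}
\begin{itemize}
\item What is the least $k$ that attains $r_m$ for $m\ge4$? Is it $(1+o(1))m$?
\item What are the optimal ratios on three machines under $\SLA_1$ and $\SLA_2$?
\item Does a buffer of size $2$ give $\frac{15}{11}$ on three machines? By Lemma~\ref{lem:sim} and Theorem~\ref{thm:lb3}, such an algorithm could not always hold the two largest jobs.
\end{itemize}

\end{document}
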